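# Convergence of the Residual Whiteness Principle under Gaussian Noise: Sharp Rates for Periodic Tikhonov Deconvolution and Consistency for Total Variation Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**

The residual whiteness principle selects the regularization parameter whose residual has the smallest normalized autocorrelation. It uses one observation and no noise level. We give a convergence theory for this rule on periodic grids with Gaussian white noise. For mildly ill-posed deconvolution in dimension $d$ with a sufficiently strong Sobolev penalty, the rule converges for every solution in $H^{d/4}$, and the exponent $d/4$ cannot be lowered. Below saturation it loses exactly $d/4$ derivatives in the worst case. Measuring whiteness on the amplitude spectrum removes this loss. For total variation denoising in two dimensions at a fixed noise level, we prove that the principle converges for every image of bounded variation. All convergence statements hold in probability as the grid is refined.

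*Key words and phrases:* Parameter rule, Residual whiteness, Autocorrelation, Tikhonov regularization, Total variation

*2020 AMS Mathematics Subject Classification:* 65J20, 65J22, 62G20, 94A08

## 1 Introduction

We want to recover $x$ from data $y=Ax+\sigma\xi$ on a periodic grid with $N$ points. Here $A$ is a convolution, $\xi$ is white noise and $\sigma$ is unknown. A regularization method supplies reconstructions $x_\alpha$ and residuals $r_\alpha=y-Ax_\alpha$. A good reconstruction leaves a residual close to $\sigma\xi$, so one may try to choose $\alpha$ by making $r_\alpha$ as uncorrelated as possible.

Ramlau and Teschke [15] proposed two such rules for Sobolev embeddings and left their convergence open. Periodogram rules were studied in [8, 16]. The form now common in imaging is the *residual whiteness principle* of Lanza, Pragliola and Sgallari [12], see also Almeida and Figueiredo [2]. It minimizes

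$$W_2(r_\alpha)=\sum_h\frac{\langle r_\alpha,S_hr_\alpha\rangle^2}{\|r_\alpha\|^4},\tag{1.1}$$

where $S_h$ runs through all shifts. It has been applied to super-resolution [14], bilevel learning [17] and microscopy [1]. We are not aware of a convergence theorem for it, even with a quadratic penalty.

Convergence is known for other rules that avoid a known noise level. Examples are generalized cross-validation [13], quasi-optimality [3], a modified heuristic discrepancy principle [10], multiresolution tests with estimated variance [7], and rules based on repeated measurements [9, 15]. The functional (1.1) poses a different problem. It is not an estimate of the error, and white noise does not minimize it: $W_2(\xi)\to2$, whereas its smallest possible value is $1$.

We study $W_2$ together with its analogue $W_1$ for the amplitude spectrum. For Gaussian white noise our main results are the following.

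1. **An oracle inequality** (Theorem 3.1). For Tikhonov regularization with a non-flat spectrum, minimizing $W_q$ minimizes an explicit deterministic functional up to a factor bounded in probability, provided that the minimum of this functional is $o(N)$. For $W_1$ the functional is equivalent to one plus the normalized prediction risk. For $W_2$ it has an additional quartic bias term.
2. **Sharp rates** (Theorem 3.2). Let the symbol of $A$ decay like $|k|^{-b}$ and let the penalty be the $H^s$ norm with $4s+2b>d$. Then $W_1$ converges on $L_2$ and is order optimal for smoothness below $2s+b$. The rule $W_2$ converges on $H^{d/4}$. If $b>0$, its error tends to infinity for a function lying in every $H^t$, $t<d/4$. In an explicit smoothness range we characterize the solutions for which $W_2$ is order optimal.
3. **Total variation** (Theorem 4.1). For two-dimensional denoising with fixed $\sigma$, the rule $W_2$ converges for every $x\in BV$, and $W_1$ converges for every $x\in L_2$. The parameter ranges over the whole half line. We obtain no rate here and do not treat total variation deblurring.

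Section 2 contains the statistical tools. Sections 3 and 4 treat the quadratic and the total variation penalty. Section 5 returns to the two cost functionals of [15], and Section 6 applies the rates to two model images.

## 2 Noise Model and Whiteness Measures

The grid is $\mathbb Z_n^d$, with $d$ fixed and $N=n^d\to\infty$. The data are

$$y=f+\sigma\xi ,$$

where $f$ is a real deterministic vector and the $\xi_i$ are independent standard Gaussians. Norms without a subscript are Euclidean. We write $\hat v_k$, $k\in\Lambda=\mathbb Z^d\cap(-n/2,n/2]^d$, for the unitary discrete Fourier transform.

There are at most $2^d$ *real* frequencies, those with $k\equiv-k$. At all others, $\hat\xi_k$ has the law of a circular complex Gaussian $Z$ with $\mathsf E|Z|^2=1$. The $\hat\xi_k$ are independent apart from $\hat\xi_{-k}=\overline{\hat\xi_k}$. Hence any sum whose $k$-th term is a function of $\hat\xi_k$ splits into two sums with independent terms.

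We use the usual symbols $O_P$ and $o_P$, and "w.h.p." means with probability tending to one. We write $X\asymp_Pt$ if both $X/t$ and $t/X$ are $O_P(1)$.

**Definition 2.1** *For $q\in\{1,2\}$ and $r\ne0$ let*

$$W_q(r)=N\sum_k|\hat r_k|^{2q}\Big/\Big(\sum_k|\hat r_k|^q\Big)^2 .$$

For $q=2$ this is (1.1), by Parseval's identity. Both measures are scale invariant. Our starting point is the least squares representation

$$N\Big(1-\frac1{W_q(r)}\Big)=\min_{c>0}\sum_k\big(c|\hat r_k|^q-1\big)^2 .\tag{2.1}$$

The minimizer $c(r)$ corresponds to an orthogonal projection of the vector of ones, so

$$c(r)^2\sum_k|\hat r_k|^{2q}\le N .\tag{2.2}$$

Put $\nu=\mathsf E|Z|^{2q}$ and $\kappa=\mathsf E|Z|^q/\nu$. Then

$$\psi(g):=\mathsf E(g|Z|^q-1)^2=\psi(\kappa)+\nu(g-\kappa)^2,\qquad\psi(\kappa)=1-1/w_q ,\tag{2.3}$$

where $w_1=4/\pi$ and $w_2=2$. By the law of large numbers, $W_q(\xi)\to w_q$ in probability.

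We need two lemmas. The first is a standard maximal inequality of the kind used for ordered smoothers by Kneip [11].

**Lemma 2.1** *Let $B\subset\Lambda$ be deterministic, and let each $\eta_k$, $k\in B$, be a real function of $\hat\xi_k$.*

1. *Fix an ordering of $B$. With the supremum over all monotone $g\in[0,1]^B$,*
$$\mathsf E\sup_g\Big|\sum_Bg_k\eta_k\Big|\le\sum_B|\mathsf E\eta_k|+C\Big(\sum_B\mathsf{Var}\,\eta_k\Big)^{1/2}.$$
2. *Let $\mathsf E\eta_k=0$ and $\mathsf E\eta_k^4\le C$. Let $v(\alpha)\in[0,1]^B$, $0<\alpha\le\infty$, be deterministic, continuous and nonincreasing in each coordinate, with $v(\infty)=0$. Then*
$$\sup_\alpha\frac{|\langle v(\alpha),\eta\rangle|}{(1+\|v(\alpha)\|^2)^{3/4}}=O_P(1).$$

**Proof** Assertion 1 follows from summation by parts and Doob's inequality, applied to the two independent families.

For assertion 2, note that $\|v(\alpha)-v(\alpha')\|^2\le\big|\|v(\alpha)\|^2-\|v(\alpha')\|^2\big|$. Hence $X_t=\langle v(\alpha),\eta\rangle$ is a continuous process in $t=\|v(\alpha)\|^2$, with $X_0=0$ and $\mathsf E|X_t-X_{t'}|^4\le C|t-t'|^2$. Kolmogorov's continuity estimate and scaling give $\mathsf E\sup_{t\le T}X_t^4\le CT^2$. Summing over $T=2^j$, $j\ge0$, yields $\mathsf E\sup_tX_t^4/(1+t)^3\le C$. ∎

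For a non-real frequency put $z_k=|\hat\xi_k|^q$ and $\zeta_k=\kappa z_k-1$. Then $\mathsf Ez_k^2=\nu$ and $\mathsf Ez_k\zeta_k=0$.

**Lemma 2.2** *For $\theta\in\mathbb C$ and $\Delta=|\theta+\hat\xi_k|^q-z_k$,*

$$\mathsf E\Delta^2+\mathsf E\zeta_k^2\Delta^2+|\mathsf E\zeta_k\Delta|\le C(|\theta|^2+|\theta|^{2q}).$$

**Proof** For $q=2$ we have $\Delta=|\theta|^2+2\,\mathrm{Re}(\bar\theta\hat\xi_k)$. The second term is odd in $\hat\xi_k$ and $\zeta_k$ is even, which gives the claim.

For $q=1$, the bound $|\Delta|\le|\theta|$ handles the first two terms. In the third, symmetry lets us replace $\Delta$ by $\frac12(|\hat\xi_k+\theta|+|\hat\xi_k-\theta|)-|\hat\xi_k|$. This lies between $0$ and $|\theta|^2/(2|\hat\xi_k|)$, and $\mathsf E|Z|^{-1}<\infty$. ∎

## 3 Residual Whiteness and Order Optimal Convergence

### 3.1 An Oracle Inequality

Let $A$ and $L$ be real periodic convolution matrices with symbols $A_k$, $L_k$ and no common null vector. Let $x_\alpha$ minimize $\|Ax-y\|^2+\alpha\|Lx\|^2$. The case $\alpha=\infty$ is understood as a limit. Put

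$$\mu_k=\frac{|A_k|^2}{|L_k|^2}\in[0,\infty],\qquad a_k=\frac{\mu_k}{\alpha+\mu_k},\qquad\rho_k=1-a_k,\qquad\theta_k=\frac{\hat f_k}\sigma ,$$

with $a_k=1$ if $\mu_k=\infty$. The residual has Fourier coefficients $\rho_k\hat y_k$.

Enumerate the frequencies so that $\mu_1\ge\dots\ge\mu_N$. If all $\mu_k$ coincide, then $W_q(r_\alpha)$ does not depend on $\alpha$. We therefore assume that the spectrum is *non-flat*: for some fixed $\vartheta\in(0,1/2)$, with $j_1=\lceil\vartheta N\rceil$ and $j_2=\lceil(1-\vartheta)N\rceil$,

$$0<\mu_{j_1}<\infty,\qquad\mu_{j_2}\le(1-\vartheta)\mu_{j_1}.\tag{3.1}$$

This allows polynomial decay as well as Gaussian blur. Define

$$Q_q(\alpha)=1+\sum_ka_k^2+\sum_k|\rho_k\theta_k|^2+\sum_k|\rho_k\theta_k|^{2q},\qquad R_q=\inf_\alpha Q_q(\alpha).$$

The first two sums add up to $\sigma^{-2}\mathsf E\|Ax_\alpha-f\|^2$.

**Theorem 3.1** *Let $q\in\{1,2\}$. Let $A,L,f,\sigma$ depend on $n$ in any way such that (3.1) holds and $R_q=o(N)$. Then w.h.p. $W_q(r_\alpha)$ attains its minimum on $(0,\infty]$. Every minimizer $\alpha_q$ satisfies*

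$$Q_q(\alpha_q)+\sigma^{-2}\|Ax_{\alpha_q}-f\|^2=O_P(R_q).\tag{3.2}$$

*In particular, for $q=1$,*

$$\|Ax_{\alpha_1}-f\|^2=O_P\Big(\sigma^2+\inf_\alpha\mathsf E\|Ax_\alpha-f\|^2\Big).\tag{3.3}$$

**Proof** By scaling we may take $\sigma=1$. Write $R=R_q$ and fix $\alpha_*$ with $Q_q(\alpha_*)\le2R$. Let $I$ consist of the real frequencies and those with $a_k(\alpha_*)>1/2$, and let $H=\Lambda\setminus I$. Then

$$|I|+\sum_H\big(|\theta_k|^2+|\theta_k|^{2q}\big)\le CR .\tag{3.4}$$

Put $Y_k=|\hat y_k|^q$, and $\Delta_k=Y_k-z_k$ on $H$. Lemmas 2.1 and 2.2 give

$$\sum_H\Delta_k^2=O_P(R),\qquad\sup_g\Big|\sum_Hg_k\zeta_k\Delta_k\Big|=O_P(R),\tag{3.5}$$

where the supremum is over monotone $g$ with values in $[0,1]$. The same holds on deterministic subsets of $H$.

For $c>0$ let $g_k=c\rho_k^q$ and $h_k=g_k-\kappa$. Both sequences are nondecreasing in our enumeration. On $H$ we have $g_kY_k-1=\zeta_k+h_kz_k+g_k\Delta_k$. Hence, for $B\subset H$,

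$$\sum_B\big[(g_kY_k-1)^2-\zeta_k^2\big]=\sum_B(h_kz_k+g_k\Delta_k)^2+2\sum_Bh_kz_k\zeta_k+2\sum_Bg_k\zeta_k\Delta_k .\tag{3.6}$$

*Step 1: comparison with $\alpha_*$.* For $(c,\alpha)=(\kappa,\alpha_*)$ we have $|h_k|\le2\kappa a_k$. So (3.6) with $B=H$ is $O_P(R)$. On $I$ we use $\mathsf E(g_kY_k-1)^2\le C(1+|\rho_k\theta_k|^{2q})$, whose sum is at most $CR$.

Let $\mathcal A=\{\alpha:W_q(r_\alpha)\le W_q(r_{\alpha_*})\}$. From now on $\alpha\in\mathcal A$ and $c=c(r_\alpha)$, and all estimates are uniform over $\mathcal A$. By (2.1) and (2.2),

$$\sum_\Lambda(g_kY_k-1)^2\le\sum_H\zeta_k^2+O_P(R),\qquad\sum_\Lambda g_k^2Y_k^2\le N.\tag{3.7}$$

*Step 2: the scale $c$ is close to $\kappa$.* Fix $0<\epsilon<\vartheta/2$. Let $T=\{j\in H:j>(1-\epsilon)N\}$ and $B=H\setminus T$. Since $R=o(N)$, we have $\sum_TY_k^2=\nu\epsilon N+o_P(N)$. Monotonicity and the second part of (3.7) show that w.h.p. $g_k^2\le2/(\nu\epsilon)$ on $B$.

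Apply Lemma 2.1(1) to the bounded monotone sequences $1,g,g^2$, with $\eta_k=z_k\zeta_k$ and $\eta_k=z_k^2-\nu$. Together with (3.5), this shows that (3.6) equals $\nu\sum_Bh_k^2+o_P(N)$. Dropping the terms in $I\cup T$ from the left of (3.7), we obtain

$$\nu\sum_Bh_k^2\le\sum_T\zeta_k^2+o_P(N)\le\epsilon N+o_P(N).$$

As $h$ is monotone, $|h_l|\ge|h_j|$ holds for all $l\le j$ or for all $l\ge j$. For large $n$ it follows that

$$\sum_Bh_k^2\ge\frac{\vartheta N}3\,m^2,\qquad m:=\max(|h_{j_1}|,|h_{j_2}|).$$

Since $\epsilon$ is arbitrary, $m=o_P(1)$. By (3.1),

$$1-\frac{g_{j_1}}{g_{j_2}}\ge1-\frac{\rho_{j_1}}{\rho_{j_2}}=\frac{\mu_{j_1}-\mu_{j_2}}{\alpha+\mu_{j_1}}\ge\vartheta a_{j_1}.$$

Thus w.h.p. $a_{j_1}\le Cm$. Since $c=g_{j_1}(1-a_{j_1})^{-q}$, also $|c-\kappa|\le Cm$. Hence w.h.p.

$$\kappa/2\le c\le2\kappa,\qquad N(c-\kappa)^2\le C\sum_Hh_k^2 .\tag{3.8}$$

Moreover $a_{j_1}\le1/2$ w.h.p., which means $\mathcal A\subset[\mu_{j_1},\infty]$. By continuity, the minimum is attained.

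*Step 3: the estimate at scale $R$.* Let $u_k=1-\rho_k^q\ge a_k$, so that $h_k=(c-\kappa)-cu_k$. By (3.8),

$$V:=N(c-\kappa)^2+\sum_Hu_k^2\le C\sum_Hh_k^2 .$$

Let $\eta_k$ be $z_k\zeta_k$ or $z_k^2-\nu$. Expand $h_k$ and $h_k^2$ in powers of $u_k$. The constant terms are handled by $\sum_H\eta_k=O_P(\sqrt N)$, and the others by Lemma 2.1(2) with $v=u$ and $v=u^2$. This gives

$$\Big|\sum_Hh_k\eta_k\Big|+\Big|\sum_Hh_k^2\eta_k\Big|\le O_P(1)(1+V)^{3/4}.$$

Insert this and $(hz+g\Delta)^2\ge\frac12h^2z^2-g^2\Delta^2$ into (3.6) with $B=H$. By (3.5) and (3.7),

$$\sum_I\big(c|\rho_k\hat y_k|^q-1\big)^2+V/C\le O_P(1)(1+V)^{3/4}+O_P(R).$$

By Young's inequality, both terms on the left are $O_P(R)$. Therefore

$$\sum_\Lambda a_k^2\le|I|+V=O_P(R),\qquad\sum_I|\rho_k\hat y_k|^{2q}=O_P(R).$$

On $I$ we use $|\rho_k\theta_k|\le|\rho_k\hat y_k|+|\hat\xi_k|$ and $t^2\le1+t^{2q}$. On $H$ we use (3.4). This proves $Q_q(\alpha)=O_P(R)$.

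Finally,

$$\|Ax_\alpha-f\|^2\le2\sum_k a_k^2|\hat\xi_k|^2+2\sum_k|\rho_k\theta_k|^2 .$$

The first sum is $O_P(R)$, by (3.4) on $I$ and by Lemma 2.1(2) with $v=a^2$ and $\eta_k=|\hat\xi_k|^2-1$ on $H$. This proves (3.2), and (3.3) is the case $q=1$. ∎

**Remark 3.1** Oracle bounds for discrepancy stopping in white noise contain a remainder of order $\sigma^2\sqrt N$, even when $\sigma$ is known [4]. No such term appears in (3.3).

### 3.2 Sharp Rates for the Reconstruction

Now let $n$ be odd and $\sigma$ fixed. Let $x\in L_2(\mathbb T^d)$ be real, with Fourier coefficients $x_k$. With $\langle k\rangle=(1+|k|^2)^{1/2}$, assume that $A$ is a fixed convolution and that

$$|A_k|\asymp\langle k\rangle^{-b},\qquad L_k=\langle k\rangle^s,\qquad b,s\ge0,\qquad4s+2b>d .\tag{3.9}$$

We identify grid functions with trigonometric polynomials with frequencies in $\Lambda$. We take for $f$ the projection of $Ax$ onto these, so that $\theta_k=\sqrt NA_kx_k/\sigma$. The Sobolev embedding problem of [15] is the case $A_k=1$.

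Put $\gamma=2s+2b$. Then $\mu_k\asymp\langle k\rangle^{-\gamma}$, and (3.1) holds for small $\vartheta$. We write $\alpha=K^{-\gamma}$ and regard all quantities as functions of $K$. Then

$$a_k\asymp\min\{1,(K/\langle k\rangle)^\gamma\},\qquad\rho_k\asymp\min\{1,(\langle k\rangle/K)^\gamma\}.$$

For $p=1,2$, the function $B_p(K)=\sum_{k\in\mathbb Z^d}|\rho_kA_kx_k|^{2p}$ is continuous and nonincreasing. For $K\ge1$,

$$Q_q(K)\le C\big(K^d+NB_1(K)+N^qB_q(K)\big).\tag{3.10}$$

We denote the squared error by $E_q=\|x_{\alpha_q}-x\|_{L_2}^2$.

**Proposition 3.1** *Assume (3.9) and $R_q=o(N)$. Let $K\to\infty$ be deterministic with $K=o(n)$.*

1. *If $R_q=O(K^d)$, then $E_q\le O_P(K^{2b+d}/N)+2\sum_{|k|>K}|x_k|^2$.*
2. *If $q=2$ and $R_2=o\big(N^2\sum_\Lambda|\rho_k(K)A_kx_k|^4\big)$, then w.h.p. $E_2\ge K^{2b+d}/(CN)$.*

**Proof** Let $K_q$ correspond to $\alpha_q$. For $k\in\Lambda$, the $k$-th coefficient of the error is

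$$\sigma N^{-1/2}A_k^{-1}(a_k\hat\xi_k-\rho_k\theta_k).$$

In assertion 1, the frequencies $|k|\le K$ contribute $O_P(K^{2b+d}/N)$ by (3.2). For $K_q\ge1$ we have $\sum a_k^2\ge\min(K_q,n)^d/C$, so (3.2) also gives $K_q=O_P(K)$. On the event $K_q\le MK$, the noise part of the error is at most its value at $MK$. By (3.9), that value has expectation at most $C(MK)^{2b+d}/N$. The remaining bias is bounded by the tail of $x$.

In assertion 2, the quartic term of $Q_2$ is nonincreasing in $K$. Hence (3.2) forces $K_q>K$ w.h.p., and then $a_k\ge1/C$ for $|k|\le K$. As $a_k$ and $\rho_k$ are real,

$$|a_k\hat\xi_k-\rho_k\theta_k|\ge a_k\,\big|\mathrm{Im}(e^{-\mathrm i\arg\theta_k}\hat\xi_k)\big|.$$

Sum the squares over $K/2\le|k|\le K$ and apply the law of large numbers. ∎

For $\beta>0$ we define two smoothness classes:

$$X_1^\beta=\Big\{x:\sum_{|k|\ge K}|x_k|^2=O(K^{-2\beta})\Big\},\qquad X_2^\beta=\Big\{x:\sum_{|k|\ge K}|x_k|^4=O(K^{-4\beta-d})\Big\}.$$

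The first is the Besov space $B^\beta_{2,\infty}\supset H^\beta$. We have $X_1^{\beta+d/4}\subset X_2^\beta\subset X_1^\beta$, the second inclusion by Cauchy–Schwarz on dyadic shells. The minimax rate of the squared error for smoothness $\beta$ is $\varepsilon_N(\beta)=N^{-2\beta/(2\beta+2b+d)}$, see [5].

**Theorem 3.2** *Assume (3.9) and let $\beta>0$.*

1. *If $\beta<2s+b$ and $x\in X_1^\beta$, then $E_1=O_P(\varepsilon_N(\beta))$.*
2. *If $\beta<2s+b-d/4$ and $x\in X_2^\beta$, then $E_2=O_P(\varepsilon_N(\beta))$. If moreover $\sum_{|k|\ge K}|x_k|^4\asymp K^{-4\beta-d}$, then $E_2\asymp_P\varepsilon_N(\beta)$.*
3. *If $d/4-b<\beta<2s+b-d/4$ and $x\in X_1^\beta$, then $E_2=O_P(\varepsilon_N(\beta))$ holds if and only if $x\in X_2^\beta$.*
4. *$E_1=o_P(1)$ for every $x\in L_2$, and $E_2=o_P(1)$ for every $x\in H^{d/4}$.*
5. *Let $b>0$ and $x(t)=\sum_{j\ge1}j\,2^{-jd/4}\cos(2\pi2^jt_1)$. This function lies in every Sobolev space of order less than $d/4$, and $E_2\asymp_P\log^2N$.*

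**Proof** *Assertions 1 and 2.* Summation over dyadic shells gives, for $p\le q$,

$$B_p(K)\le CK^{-2p(\beta+b)-(p-1)d}.$$

The restriction on $\beta$ says exactly that $2q(\beta+b)+(q-1)d<2q\gamma$, which makes the shells below $K$ summable. Let $K_N=N^{1/(2\beta+2b+d)}=o(n)$. Then (3.10) gives $R_q\le CK_N^d$, and Proposition 3.1(1) yields both upper bounds.

Suppose that the quartic tail has exact order. Then for a fixed large $M$, the shell $K\le|k|\le MK$ contributes at least $K^{-4(\beta+b)-d}/C$ to $B_2(K)$. So Proposition 3.1(2) applies to every sequence $K\to\infty$ with $K=o(K_N)$. This implies $\varepsilon_N(\beta)/E_2=O_P(1)$.

*Assertion 3.* Let $x\in X_1^\beta\setminus X_2^\beta$ and $m=4(\beta+b)>d$. Then $B_2\le B_1^2\le CK^{-m}$. Taking $K=N^{2/(m+d)}$ in (3.10) gives $R_2=o(N)$.

The function $\Phi(K)=K^{m+d}B_2(K)$ is unbounded, because $\sum_{K\le|k|<2K}|x_k|^4\le CK^{4b}B_2(K)$ and $x\notin X_2^\beta$. Take a sequence along which $\Phi\to\infty$. Replace each member $K'$ by a maximizer of $K^dB_2(K)$ on $[K',\infty)$. A maximizer exists since $m>d$, and the replacement does not decrease $\Phi$. We obtain a sequence $K\to\infty$ with

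$$\Phi(K)\to\infty,\qquad B_2(tK)\le t^{-d}B_2(K)\quad(t\ge1).$$

Choose $M\to\infty$ with $M\le\log K$ and $M^{m+3d}=o(\Phi(K))$. Choose odd $n$ with $K_N\asymp K/M$. Then $K=o(n)$. Since $N^2=K_N^{m+2d}$,

$$N^2B_2(K)\asymp K^dM^{-m-2d}\Phi(K),\qquad\text{so}\qquad(MK)^d=o(N^2B_2(K)).$$

Also $NB_1(MK)\le CK_N^d$ and $B_2(MK)\le M^{-d}B_2(K)$. Thus (3.10) at $MK$ gives $R_2=o(N^2B_2(K))$.

The frequencies outside $\Lambda$ contribute at most $CB_2(n)=o(B_2(K))$ to $B_2(K)$. So Proposition 3.1(2) applies along this sequence of grids and gives $E_2\ge M^{2b+d}\varepsilon_N(\beta)/C$ w.h.p. This proves necessity. Sufficiency is assertion 2.

*Assertion 4.* By dominated convergence, $B_1(K)=o(K^{-2b})$ for $x\in L_2$. For $x\in H^{d/4}$ we have $\sum\langle k\rangle^d|x_k|^4<\infty$, and in the same way $B_2(K)=o(K^{-4b-d})$. Let $\bar K=N^{1/(2b+d)}\le n$. Using (3.10) at arbitrarily small fixed multiples of $\bar K$, we get $R_q=o(\bar K^d)$. Now apply Proposition 3.1(1) with any $K\to\infty$ such that $R_q^{1/d}\le K=o(\bar K)$.

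*Assertion 5.* Here $B_p(K)\asymp(K^{-b-d/4}\log K)^{2p}$, and a single frequency of size between $K$ and $2K$ gives the lower bound. Let $\tilde K=(N\log^2N)^{1/(2b+d)}$. Then $R_2\le C\tilde K^d$, and $\tilde K=o(n)$ because $b>0$. The argument for assertion 2, with $\tilde K$ in place of $K_N$, gives $E_2\asymp_P\tilde K^{2b+d}/N=\log^2N$. ∎

**Remark 3.2** The function $\sum_j2^{-j(\beta+d/4)}\cos(2\pi2^jt_1)$ belongs to $X_1^{\beta+d/4}$ and has a quartic tail of exact order $K^{-4\beta-d}$. In the range of assertion 2, the worst-case loss of the rule $W_2$ is therefore exactly $d/4$ derivatives.

## 4 Total Variation Denoising

Let $d=2$ and let $\sigma$ be fixed. By scaling we take $\sigma=1$. Let $f$ consist of the pixel averages of a real function $x\in L_2(\mathbb T^2)$.

Let $\nabla=(\nabla_1,\nabla_2)$ be the periodic forward difference operator, so that $\|\nabla\|^2\le8$, and put $J(u)=\sum_i|\nabla u_i|$. We have $\|f\|^2=O(N)$. Continuity of translations in $L_2$ gives $\|\nabla f\|^2=o(N)$, and hence $J(f)=o(N)$. Define

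$$u_\lambda(y)=\arg\min_u\ \tfrac12\|u-y\|^2+\lambda J(u),\qquad r_\lambda(y)=y-u_\lambda(y),\qquad v_\lambda=r_\lambda/\lambda .$$

We use the following standard facts, see [6]. The optimality condition is $v_\lambda=\nabla^*p$, where $p_i$ is a subgradient of $|\cdot|$ at $(\nabla u_\lambda)_i$. In particular, the entries of $v_\lambda$ are bounded by $4$. The residual is the projection of $y$ onto $\lambda\mathcal K$, where $\mathcal K=\{\nabla^*p:|p_i|\le1\}$. Hence $u_\lambda$ and $r_\lambda$ are nonexpansive, and

$$\|r_\lambda(y)-r_\lambda(\xi)\|^2\le\langle f,r_\lambda(y)-r_\lambda(\xi)\rangle\le2\lambda J(f).\tag{4.1}$$

For fixed data, monotonicity of $\partial J$ gives $\langle v_\lambda-v_{\lambda'},r_\lambda-r_{\lambda'}\rangle\le0$. Since $r_\lambda-r_{\lambda'}=\lambda(v_\lambda-v_{\lambda'})+(\lambda-\lambda')v_{\lambda'}$, it follows that

$$\|r_\lambda-r_{\lambda'}\|\le\sqrt{8N}\,|\lambda-\lambda'|.\tag{4.2}$$

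### 4.1 Bounded Parameters Are Rejected

The residual is the divergence of a bounded field, so it lacks power at low frequencies. This alone does not exclude small values of $W_q$. We also have to show that most of its Fourier coefficients are nearly Gaussian.

**Proposition 4.1** *Let $x\in L_2$, $q\in\{1,2\}$ and $\bar\lambda\ge1$. There is $\delta>0$ such that w.h.p. $W_q(r_\lambda(y))\ge w_q+\delta$ for all $0<\lambda\le\bar\lambda$.*

**Proof** *Step 1: the scale.* Since $\mathsf E|\nabla_1\xi_i|=2/\sqrt\pi>1$, w.h.p. $J(y)\ge N$. Compare the projection $r_\lambda(y)$ with the point $t\nabla^*(\nabla y/|\nabla y|)\in\lambda\mathcal K$, where $t=\lambda/(8\bar\lambda)$. This gives

$$2\|y\|\,\|r_\lambda(y)\|\ge2tJ(y)-8t^2N\ge tN .$$

So w.h.p. $\|v_\lambda(y)\|^2\ge N/C$ for all $\lambda\le\bar\lambda$. By (2.2) and Jensen's inequality, $c(v_\lambda(y))\le t_0^q$, with $t_0$ depending only on $\bar\lambda$ and $x$.

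*Step 2: approximation by independent blocks.* Fix $\ell\ge2$ and put $M=\lfloor n/\ell\rfloor$. Place $M^2$ blocks of size $\ell\times\ell$ at the points $\ell m$, $m\in\{0,\dots,M-1\}^2$. Let $D$ be the set of $i$ for which the three pixels entering $\nabla u_i$ do not lie in one block. For large $n$, $|D|\le CN/\ell$.

Solve the problem with data $\xi$ after deleting the terms $i\in D$ from $J$. Its residual divided by $\lambda$ is $\tilde v=\nabla^*\tilde p$, with $|\tilde p_i|\le1$ and $\tilde p=0$ on $D$. We call $\tilde v$ a *block field*. It vanishes outside the blocks. Its restrictions to the blocks are independent, identically distributed and bounded. They are odd in $\xi$, hence centered.

Let $p$ be the dual field of $v_\lambda(\xi)$ and put $h=v_\lambda(\xi)-\tilde v$. Off $D$, monotonicity gives $(p_i-\tilde p_i)\cdot\nabla h_i\le0$. Therefore

$$\|h\|^2=\sum_i(p_i-\tilde p_i)\cdot\nabla h_i\le\sum_D|\nabla h_i|\le\sqrt{8|D|}\,\|h\|.$$

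Thus $\|h\|^2\le CN/\ell$ for every $\lambda$.

For $\lambda\le\lambda_0$, we have $|(\nabla u_\lambda(y))_i-\nabla\xi_i|\le|\nabla f_i|+12\lambda_0$. So the dual field of $v_\lambda(y)$ satisfies

$$\Big|p_i-\frac{\nabla\xi_i}{|\nabla\xi_i|}\Big|^2\le4\min\Big\{1,\frac{|\nabla f_i|+12\lambda_0}{|\nabla\xi_i|}\Big\}.$$

The right sides are bounded and finitely dependent, and $\mathsf E|\nabla\xi_i|^{-1}<\infty$. Their sum is therefore at most $C\lambda_0N$ w.h.p. The same holds with $f=0$. Hence w.h.p.

$$\|v_\lambda(y)-v_{\lambda_0}(\xi)\|^2\le C\lambda_0N\qquad\text{for all }\lambda\le\lambda_0 .$$

On $[\lambda_0,\bar\lambda]$ we use (4.1), (4.2) and a finite net. We conclude that for every $\epsilon>0$ there are a block size and a fixed finite number of block fields with this property: w.h.p. each $v_\lambda(y)$, $0<\lambda\le\bar\lambda$, is within $\epsilon\sqrt N$ of one of them.

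*Step 3: the spectrum of a block field.* Let $V_k$ be the Fourier coefficients of a block field and put $\tau_k^2=\mathsf E|V_k|^2$. Each $V_k$ is a sum of $M^2$ independent centered terms of size $O(N^{-1/2})$. Moreover,

$$|\mathsf EV_kV_{k'}|\le C_\ell|\chi(k+k')|,\qquad\chi(k)=M^{-2}\sum_me^{-2\pi\mathrm i\ell k\cdot m/n}.$$

Parseval's identity gives $N^{-1}\sum_k|\chi(k)|^2=M^{-2}$. So for all but a fraction $O(1/M)$ of the pairs $(k,k')$, we have $|\chi|\le M^{-1/2}$ at $2k$, $2k'$ and $k\pm k'$.

For these pairs, the Lindeberg theorem shows that $(V_k,V_{k'})$ is within $o(1)$ of $(\tau_kZ,\tau_{k'}Z')$ in the bounded Lipschitz metric. Here $Z'$ is an independent copy of $Z$. The error is uniform, as one sees by passing to subsequences along which the bounded covariances converge. By Chebyshev's inequality, for every bounded Lipschitz function $\phi$,

$$\frac1N\sum_k\phi(t|V_k|)=\frac1N\sum_k\mathsf E\phi(t\tau_k|Z|)+o_P(1).\tag{4.3}$$

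Since $\sum|V_k|^2\le8N$, both averages are uniformly Lipschitz in $t$. So (4.3) holds uniformly in $0\le t\le t_0$.

Next, $\tilde v=\nabla^*\tilde p$ and $\|\tilde p\|^2\le n^2$ imply

$$\sum_{k\ne0}\tau_k^2/|k|^2\le4\pi^2 .$$

Define $\tau_*$ by $(t_0\tau_*)^q=\kappa/2$. The sum of $|k|^{-2}$ over the annulus $\omega n\le|k|<n/2$ tends to $2\pi\log(1/(2\omega))$. Choose $\omega$ so that this limit exceeds $4\pi^2\tau_*^{-2}+1$. For large $n$, the frequencies in the annulus with $\tau_k\le\tau_*$ then contribute at least $1$ to that sum. Hence

$$\#\{k:\tau_k\le\tau_*\}\ge\omega^2N .\tag{4.4}$$

The number $\omega$ does not depend on $\ell$ or on the block field.

*Step 4: conclusion.* Let $\delta'=\omega^2\nu\kappa^2/16$. For $\Gamma\ge1$ put

$$\phi(t)=\min\{(t^q-1)^2,\Gamma\},\qquad\psi_\Gamma(g)=\mathsf E\phi(g^{1/q}|Z|).$$

As $\Gamma\to\infty$, $\psi_\Gamma$ increases to $\psi$ locally uniformly. Also $\psi_\Gamma(g)\ge\psi_1(g)\to1>\psi(\kappa)$ as $g\to\infty$. By (2.3), we can fix $\Gamma$ such that

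$$\psi_\Gamma\ge\psi(\kappa)-\delta'\ \text{ on }[0,\infty),\qquad\psi_\Gamma\ge\psi(\kappa)+\nu\kappa^2/4-\delta'\ \text{ on }[0,\kappa/2].$$

By (4.4), the average on the right of (4.3) is then at least $\psi(\kappa)+3\delta'$ for all $t\le t_0$.

Now choose $\epsilon=\delta'/(t_0\,\mathrm{Lip}\,\phi)$ in Step 2. Replacing a block field by the nearby $v_\lambda(y)$ changes the left side of (4.3) by at most $\delta'$. By (2.1) and Step 1, w.h.p.

$$1-1/W_q(r_\lambda(y))\ge\psi(\kappa)+\delta'=1-1/w_q+\delta'$$

for all $\lambda\le\bar\lambda$. ∎

### 4.2 Large Parameters Give Nearly White Residuals

**Lemma 4.1** *For $x\in L_2$,*

$$\lim_{\lambda\to\infty}\limsup_{n\to\infty}\frac1N\,\mathsf E\Big[\sup_{\lambda'\ge\lambda}\|u_{\lambda'}(\xi)\|^2+\|u_\lambda(y)-f\|^2\Big]=0 .$$

**Proof** Let $\xi'$ be $\xi$ clipped to $[-T,T]$, and let $S$ be the moving average over $\ell\times\ell$ pixels. By telescoping, $\xi'-S\xi'\in2\ell T\,\mathcal K$. For $\lambda'\ge2\ell T$ it follows that

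$$\|u_{\lambda'}(\xi)\|=\mathrm{dist}(\xi,\lambda'\mathcal K)\le\|\xi-\xi'\|+\|S\xi'\|.$$

Since $\mathsf E\|S\xi'\|^2\le N/\ell^2$, taking $T$ and $\ell$ large settles the first term. For the second, use (4.1) and $u_\lambda(y)-f=u_\lambda(\xi)-(r_\lambda(y)-r_\lambda(\xi))$. ∎

For $W_2$ we need more, because one Fourier coefficient of size $N^{1/4}$ already changes its limit. We rule this out by a Caccioppoli-type estimate. The comparison with a tilted stationary problem is borrowed from the use of correctors in stochastic homogenization.

**Lemma 4.2** *Let $x\in BV(\mathbb T^2)$, let $\lambda$ be fixed, and put $\bar r=\mathsf Er_\lambda(y)$. Then $\sum_k|\hat{\bar r}_k|^4=o(N)$.*

**Proof** For $g\in\mathbb R^2$, let $u'$ minimize $\frac12\|u-\xi\|^2+\lambda\sum_i|\nabla u_i+g|$. Its residual $r'=\xi-u'=\lambda\nabla^*p'$ has a shift invariant law, and its entries sum to zero. Hence $\mathsf Er'=0$.

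Put $h=r_\lambda(y)-r'=\lambda\nabla^*(p-p')$, so that $|h_i|\le8\lambda$ and $\mathsf Eh=\bar r$. We have $\nabla u_\lambda(y)-(\nabla u'+g)=\nabla f-g-\nabla h$. Monotonicity therefore gives

$$(p_i-p_i')\cdot\nabla h_i\le2|\nabla f_i-g| .$$

For a real grid function $\varphi$ and the unit vectors $e_1,e_2$, the product rule reads

$$\nabla_j(\varphi^2h)_i=\varphi_i^2\nabla_jh_i+h_{i+e_j}\big(2\varphi_{i+e_j}\nabla_j\varphi_i-(\nabla_j\varphi_i)^2\big).$$

Consequently,

$$\|\varphi h\|^2=\lambda\langle p-p',\nabla(\varphi^2h)\rangle\le2\lambda\sum_i\varphi_i^2|\nabla f_i-g|+C\lambda\|\varphi h\|\,\|\nabla\varphi\|+C\lambda^2\|\nabla\varphi\|^2 .$$

Young's and Jensen's inequalities yield

$$\|\varphi\bar r\|^2\le4\lambda\sum_i\varphi_i^2|\nabla f_i-g|+C\lambda^2\|\nabla\varphi\|^2.\tag{4.5}$$

With $\varphi=1$ and $g=0$ we get $\|\bar r\|^2\le4\lambda J(f)=O(n)$.

Now write $Dx=G\,dt+\mu$, with $G\in L_1$ and $\mu$ singular. Divide the torus into $M^2$ squares $P$ of side $1/M$, where $M\ge4$ is fixed. Let $G_P$ be the mean of $G$ on $P$, and put

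$$m_P=|Dx-G_P\,dt|(3P)=\int_{3P}|G-G_P|\,dt+|\mu|(3P).$$

Use (4.5) with $g=G_P/n$ and a cutoff $\varphi$ that equals $1$ on $P$, is supported in $2P$, and has $\|\nabla\varphi\|^2\le C$. The translation estimate for $BV$ functions, applied locally to $x(t)-G_P\cdot t$, bounds the sum in (4.5) by $Cn\,m_P$ for large $n$. Cauchy–Schwarz on each square gives

$$\limsup_{n\to\infty}n^{-3/2}\sum_i|\bar r_i|\le\frac{C\sqrt\lambda}M\sum_P\sqrt{m_P}.\tag{4.6}$$

We claim that the right side tends to zero as $M\to\infty$. We split $m_P$ into three parts and apply Cauchy–Schwarz to each. Choose a compact Lebesgue null set $F$ with $|\mu|(F^c)<\epsilon$.

- The part from $G$ contributes $o(1)$, because $\sum_P\int_{3P}|G-G_P|\,dt\to0$.
- The part of $\mu$ on $F$ contributes $o(1)$, because only $o(M^2)$ of the squares $3P$ meet $F$.
- The part of $\mu$ off $F$ contributes $O(\sqrt\epsilon)$.

Since $\epsilon$ is arbitrary, the claim follows. Thus $\sum_i|\bar r_i|=o(n^{3/2})$, and so $\max_k|\hat{\bar r}_k|^2=o(n)$. Multiplying by $\|\bar r\|^2=O(n)$ finishes the proof. ∎

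### 4.3 Convergence

**Theorem 4.1** *Let $d=2$ and let $\sigma$ be fixed. Assume either $q=2$ and $x\in BV(\mathbb T^2)$, or $q=1$ and $x\in L_2(\mathbb T^2)$. Let $\lambda_q>0$ be any data-dependent parameter with*

$$W_q(r_{\lambda_q}(y))\le\inf_{\lambda>0}W_q(r_\lambda(y))+o_P(1).$$

*Then $\|u_{\lambda_q}(y)-f\|^2=o_P(N)$. Hence the piecewise constant reconstruction converges to $x$ in $L_2$, in probability.*

**Proof** We first show that

$$\lim_{\lambda\to\infty}\limsup_{n\to\infty}\frac1N\sum_k\mathsf E\big|\widehat{r_\lambda(y)}_k-\hat\xi_k\big|^{2q}=0 .\tag{4.7}$$

For $q=1$ this is Lemma 4.1. For $q=2$ write $r_\lambda(y)-\xi=\bar r-U$, where $U=u_\lambda(y)-\mathsf Eu_\lambda(y)$. Lemma 4.2 handles $\bar r$. The real and imaginary parts of $\hat U_k$ are centered $1$-Lipschitz functions of $\xi$. Gaussian concentration thus bounds $\mathsf E|\hat U_k|^6$ by an absolute constant. By Cauchy–Schwarz,

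$$\frac1N\sum_k\mathsf E|\hat U_k|^4\le C\Big(\frac{\mathsf E\|U\|^2}N\Big)^{1/2}\le C\Big(\frac{\mathsf E\|u_\lambda(y)-f\|^2}N\Big)^{1/2}.$$

Lemma 4.1 now gives (4.7).

Write $r=r_{\lambda_q}(y)$ and $e=u_{\lambda_q}(y)-f=\xi-r$. By (4.7), Minkowski's inequality and the law of large numbers for $\hat\xi$,

$$W_q(r)\le w_q+o_P(1).\tag{4.8}$$

Proposition 4.1 therefore shows that $\lambda_q\to\infty$ in probability. It remains to exclude oversmoothing.

*The case $q=2$.* From (4.8) and $\|r\|\le\|y\|$ we get $\sum_k|\hat r_k|^4=O_P(N)$. So $\max_k|\hat r_k|=O_P(N^{1/4})$. The pixel averages of a fixed trigonometric polynomial have boundedly many nonzero Fourier coefficients, each of size $O(\sqrt N)$. Approximating $x$ in $L_2$ by such polynomials gives $\langle f,r\rangle=o_P(N)$.

Let $r^0=r_{\lambda_q}(\xi)$. Lemma 4.1 gives $\|r^0-\xi\|^2=o_P(N)$, and hence $\langle f,r^0\rangle=o_P(N)$. The first inequality of (4.1) yields $\|r-r^0\|^2=o_P(N)$. Thus $\|e\|^2=o_P(N)$.

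*The case $q=1$.* Let $y'$ be $y$ clipped to $[-T,T]$, and put $u'=u_{\lambda_1}(y')$. Clipping increases neither term of the functional, so $|u'_i|\le T$. Comparison with $0$ gives $\lambda_1J(u')\le T^2N/2$. Hence $\|\nabla u'\|^2\le3TJ(u')=o_P(N)$.

We also have $\|u_{\lambda_1}(y)-u'\|\le\|y-y'\|$. By Jensen's inequality,

$$\frac1N\mathsf E\|y-y'\|^2\le\int\mathsf E\big(|x(t)+\xi_0|-T\big)_+^2\,dt\longrightarrow0\qquad(T\to\infty).$$

It follows that $\|\nabla e\|^2=o_P(N)$, while $\|e\|^2=O_P(N)$.

For every $\omega>0$, the energy of $e$ at frequencies $|k|>\omega n$ is therefore $o_P(N)$. There are only $O(\omega^2N)$ other frequencies. Cauchy–Schwarz on both sets gives $\sum_k|\hat e_k|(1+|\hat\xi_k|)=o_P(N)$. Consequently,

$$\|r\|^2=N+\|e\|^2+o_P(N),\qquad\sum_k|\hat r_k|=\sum_k|\hat\xi_k|+o_P(N).$$

Thus $W_1(r)=w_1(1+\|e\|^2/N)+o_P(1)$, and (4.8) gives $\|e\|^2=o_P(N)$. ∎

## 5 The Local Autocorrelation Rules

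The cost functionals (4.6) and (4.7) of [15] use the autocorrelation only near lag zero. We show that, taken literally and with frequencies centered at zero, they have no minimizer.

Let $d=1$, $A_k=1$ and $L_k=\langle k\rangle^s$ with $s>0$. Let $N\ge3$ be odd and put $t_0=2\pi/N$. Let $P_k>0$ be the periodogram of the data or its expectation, and put $m_k=\rho_k^2P_k$. With sums over $|k|<N/2$, the two functionals are

$$G^2(\alpha)=\frac{\sum m_k}{\sum m_kk^2},\qquad G^1(\alpha)=\frac{\sum m_k\cos kt_0}{\sum m_k\,k\sin kt_0}.$$

**Proposition 5.1** *Both $G^1$ and $G^2$ are strictly increasing on $(0,\infty)$.*

**Proof** Each has the form $G=\sum m_ku_k/\sum m_kv_k$, with $u_kv_l-u_lv_k>0$ for $|k|<|l|$. For $G^1$ this holds because $v_0=0$ and $t^{-1}\cot t$ is strictly decreasing on $(0,\pi)$. Since $\alpha\,\partial_\alpha m_k=2a_km_k$,

$$\alpha G'(\alpha)\Big(\sum_km_kv_k\Big)^2=\sum_{k,l}m_km_l(a_k-a_l)(u_kv_l-u_lv_k).$$

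The right side is positive, as $a_k$ is strictly decreasing in $|k|$. ∎

Unconstrained minimization of either functional thus drives $\alpha$ to zero. Minimizing $|G^1|$ is a different rule, which the proposition does not cover.

## 6 Application to Two Model Images

Let $d=2$ and assume (3.9), which now reads $2s+b>1$. We compare the indicator functions of a disc and of the square $[0,\frac12]^2$.

The coefficients of the disc satisfy the classical Bessel bound $|x_k|\le C\langle k\rangle^{-3/2}$. So the disc lies in $X_2^{1/2}$.

For the square, $|x_k|\le C\langle k_1\rangle^{-1}\langle k_2\rangle^{-1}$, and $|x_{(m,0)}|=1/(2\pi|m|)$ for odd $m$. So it lies in $X_1^{1/2}$. Its quartic tail has exact order $K^{-3}$, which corresponds to $\beta=1/4$.

Theorem 3.2 gives the following squared errors for Tikhonov regularization.

| | disc | square |
|---|---|---|
| standard rule $W_2$ | $O_P(N^{-1/(3+2b)})$ | $\asymp_PN^{-1/(5+4b)}$ |
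| amplitude rule $W_1$ | $O_P(N^{-1/(3+2b)})$ | $O_P(N^{-1/(3+2b)})$ |

The two images have the same Besov smoothness, but the standard rule loses a power of $N$ on the square. Straight edges concentrate the bias on few frequencies, and the quartic term of $Q_2$ then forces undersmoothing. The amplitude rule attains the rate for smoothness $1/2$ on both images at the same computational cost.
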